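\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb,a4wide,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jx}{\langle\xi\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title[Global controllability of the thin film equation]{Small-time global controllability of the one-dimensional thin film equation with mobility exponent $\beta>2$}
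\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the one-dimensional thin film equation with mobility $y^\beta$, $\beta>2$, controlled by a localized source. The source acts on an arbitrary open set for periodic boundary conditions, and near both end points for no-flux conditions. In any time $T>0$, every smooth positive film can be steered exactly onto any smooth positive uncontrolled trajectory, and arbitrarily close to any smooth positive profile. The height stays above a fixed fraction of the smallest height in the data, so this state constraint causes no waiting time. The control floods the substrate with an advancing meniscus, and then deposits the target behind a receding Landau--Levich meniscus. Approximating a profile in this way takes a volume of order $T^{-2/3}$. This order is optimal whenever the film has to be thinned somewhere away from the control region.
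\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega=(0,1)$, $0<T<\infty$ and $\beta>2$, and let $\omega\subset\Omega$ be open and nonempty. The height $y$ of a thin viscous film which is fed or drained on $\omega$ at the rate $u$ obeys
\begin{equation}\label{eq:state}
y_t=-(y^\beta y_{xxx})_x+u\quad\text{in }\Omega_T=(0,T)\times\Omega,\qquad u=0\ \text{ outside }(0,T)\times\omega .
\end{equation}
We always work in one of the following two settings.
\begin{itemize}
\item[(P)] The boundary conditions are periodic, and $\omega$ is arbitrary.
\item[(N)] We have $y_x=y_{xxx}=0$ at $x=0,1$, and $\omega\supset(0,d)\cup(1-d,1)$ for some $d>0$.
\end{itemize}
Functions on $\Omega$ are extended to $\R$ periodically in case (P), and by even reflections in case (N). A \emph{profile} is a function of $x$ whose extension is smooth and positive. A \emph{free trajectory} is a solution with $u=0$ whose extension is smooth and positive on $[0,T]\times\R$. A pair $(y,u)$ is \emph{admissible} if $y\in L^2(H^4)\cap H^1(L^2)$ is positive on $\overline{\Omega_T}$, $u\in L^2(L^2)$, and \eqref{eq:state} holds together with the boundary conditions.

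\begin{prob}\label{prob:main}
Let profiles $y_0,y_1$ and a number $C_0>0$ be given. Find an admissible pair such that $y(0)=y_0$, $y\geq C_0$ in $\Omega_T$, and $y(T)$ is equal to $y_1$, or as close to it as prescribed.
\end{prob}

This problem is suggested by the work of Klein and Prohl \cite{KP}, who are motivated by the deposition of prescribed layers on a wafer. They minimize a quadratic tracking functional under the state constraint $y\geq C_0$, with a volume-preserving control $u=U_x$ on all of $\Omega$, and obtain minimizers for $\beta\geq4$ as well as optimality conditions. They prefer a state constraint to a restriction of the controls, since the latter might put the desired layer out of reach. Problem~\ref{prob:main} asks which layers can be reached, and how fast, when the film cannot be acted upon directly.

The exponent $\beta=3$ corresponds to the no-slip condition at the substrate. Every profile is the initial value of a free trajectory on some time interval. This trajectory is global for $\beta\geq4$ by \cite{BF}, for $\beta\geq\frac72$ by \cite{BBDK}, and for $\beta\geq\frac{87}{38}$ by the recent preprint \cite{HJ}. Only local existence is used below.

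Known results lead one to expect that Problem~\ref{prob:main} has no solution for small $T$. For the heat equation, non-negativity of the state enforces a positive minimal control time \cite{LTZ}. The same happens under related constraints for semilinear and quasilinear equations, and for systems \cite{PZ,NC,LM}. The loss of the maximum principle does not by itself remove the obstruction. Indeed, let $y\geq0$ solve $y_t=-y_{xxxx}$ on $(x_1,x_2)$. The function $\varphi=(x-x_1)^4(x_2-x)^4$ satisfies $\varphi_{xxxx}\geq-C\varphi$ there, and so $\int_{x_1}^{x_2}y(T)\varphi\leq e^{CT}\int_{x_1}^{x_2}y(0)\varphi$.

Our main result, Theorem~\ref{thm:main}, shows that the thin film equation behaves differently. Let $\beta>2$, and assume (P) or (N). There is a constant $c_\beta\in(0,1)$, depending only on $\beta$, with the following property. \emph{For every $T>0$, each profile can be steered exactly onto each free trajectory, and arbitrarily close in $H^1$ to each profile. The constraint $y\geq C_0$ is respected, provided that $C_0$ is less than $c_\beta$ times the smallest height in the data.}

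We also determine the cost of speed. To approximate a profile in a short time $T$ we use a volume $O(T^{-2/3})$. This order is necessary if $y_1<y_0$ somewhere outside $\overline\omega$, and for such targets volume-preserving controls do have a waiting time (Theorem~\ref{thm:cost}). Finally, if $\Omega\setminus\overline\omega\neq\varnothing$, every non-negative function of $(t,x)$ can be tracked in $L^p(\Omega_T)$ with arbitrary accuracy if and only if $p<\frac32$ (Theorem~\ref{thm:track}).

The mechanism is dip coating. Landau and Levich \cite{LL} and Bretherton \cite{Br} found by formal asymptotics that a receding meniscus leaves a film behind it. For the mobility $y^\beta$, the height $h$ of this film satisfies
\begin{equation}\label{eq:LL}
h^{\beta-3/2}=\text{const}\cdot\text{speed}\cdot\text{curvature}^{-3/2}.
\end{equation}
Hence any height can be deposited at any speed, if the curvature is chosen accordingly. Moreover, the liquid in the meniscus is so mobile that the meniscus can be driven from far away. We turn this into a proof as follows.
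\begin{itemize}
\item In section~\ref{sec:waves} we construct an advancing and a receding travelling meniscus.
\item In section~\ref{sec:approx} the first one floods $y_0$. The second one then recedes at a variable speed and deposits $y_1$. This yields an approximate solution with an error $O(T^N)$ for all $N$.
\item In section~\ref{sec:linear} we solve the linearized equation with the loss of only a power of $T$, although the motion lasts about $T^{-1/3}$ relaxation times of the meniscus. This is the key step. It needs no stability of the menisci: an energy estimate confines possible growth to the foot of the meniscus, and a Carleman estimate observes the foot through the thick liquid.
\item In section~\ref{sec:control} we pass to exact solutions and add a local controllability step. The lower bounds are proved in section~\ref{sec:lower}.
\end{itemize}

We are not aware of an earlier global controllability result for \eqref{eq:state} with localized controls, even for large $T$. Null controllability of a linearized thin film equation is shown in \cite{Ge}. For semilinear equations of fourth order, local results are found in \cite{CM,Gu}, and the global result in \cite{HMT} uses controls on the whole torus. Several of our ideas have a history. Passing through very large states is an instance of Coron's return method \cite{Co}; see \cite{CDDM} for slow diffusion. Slowly varying and possibly unstable states are tracked by a control in \cite{CT}. The combination of an expansion of high order with a linear estimate is familiar from interface problems \cite{ABC}. The local step follows the method of \cite{FI}. Our proof leaves open the range $\beta\leq2$, no-flux conditions with an uncontrolled end point, and larger values of $C_0$.

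We fix some notation. After a translation in case (P), we may assume $\omega\supset(0,d)\cup(1-d,1)$ in both settings. We write $\|\cdot\|$ for the $L^2$-norm in space and time, and $X=L^2(H^4)\cap H^1(L^2)$ for the Bochner space over $\Omega_T$. Its subspace $X_0$ consists of the functions which vanish at $t=0$. We set $\jx=1+|\xi|$. The letters $c,C$ stand for positive constants which do not depend on the small parameter $\ve$ below, and $a\asymp b$ means $ca\leq b\leq Ca$. Finally, $\chi:\R\to[0,1]$ is smooth, with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$.

\section{Travelling menisci}\label{sec:waves}

For constants $h,\ve>0$, the function $hH\big((x\mp\ve^{-3}h^\beta t)/\ve\big)$ solves the uncontrolled equation if
\begin{equation}\label{eq:ode}
H'''=\pm f(H),\qquad f(H):=(H-1)H^{-\beta}.
\end{equation}
We need solutions which join a flat film on the left to a parabola on the right. The upper sign gives a receding meniscus, and the lower sign an advancing one. Such equations are classical \cite{LL,Br,TS}, and shooting arguments for them appear in \cite{Tr}. We give a proof of the statement that we use.

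\subsection{Existence}

\begin{lemma}\label{lem:waves}
For each sign, \eqref{eq:ode} has a positive solution $H_\pm$ on $\R$ with $H_\pm''\to\kappa_\pm\in(0,\infty)$ for $\xi\to\infty$. For $\xi\to-\infty$, the function $H_\pm-1$ and all its derivatives are $O(e^{\gamma\xi})$ for every $\gamma<\frac12$. Moreover, $H_+>1$ and $c_\beta:=\min H_-\in(0,1)$.
\end{lemma}

\begin{proof}
\emph{Step 1:} For the upper sign, the equilibrium $H=1$ has the eigenvalues $1$ and $e^{\pm2\pi i/3}$. On one branch of its unstable manifold, $H-1$, $H'$ and $H''$ are positive near $-\infty$. They remain so, since then $0<H'''\leq1$. Hence the solution is global and $H\geq c\xi^2$ for large $\xi$. Thus $H'''$ is integrable, and we have found $H_+$.

\emph{Step 2:} For the lower sign, let $\Phi(h)=\int_1^hf$. Then $\Phi\geq0$, $\Phi(0+)=\infty$, and $\Phi_\infty:=\Phi(\infty)$ is finite since $\beta>2$. Along solutions,
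\[ \cE:=H'H''+\Phi(H)\qquad\text{satisfies}\qquad \cE'=(H'')^2 . \]
Fix $h_1\geq2$, and consider the data $H(0)=h_1$, $H'(0)=0$, $H''(0)=-q$ with $q\geq0$. The function $K(\xi)=H(-\xi)$ solves $K'''=f(K)$. For this equation the disjoint open sets
\[ O_+=\{K>1,\ K'>0,\ K''>0\},\qquad O_-=\{0<K<1,\ K'<0,\ K''<0\} \]
are forward invariant. The orbit enters $O_+$ if $q=0$. Because of $K'''\leq1$, it enters $O_-$ if $q$ is large. By connectedness, there is a $q>0$ for which it enters neither set.

For this $q$ and $\xi\geq0$ we have $\Phi(K)-K'K''\leq\Phi(h_1)$. Let $[h_0,h_1]=\{\Phi\leq\Phi(h_1)\}$. If $K$ left this interval, there would be a point with $K>h_1$ and $K'>0$, or with $K<h_0$ and $K'<0$. At this point $K'K''>0$, so the orbit would lie in $O_+$ or $O_-$. Therefore $h_0\leq K\leq h_1$ on $[0,\infty)$. Then $K'''$ is bounded, and so are $K'$ and $K''$ by interpolation. On the limit set of the orbit $\cE$ is constant, which forces $K''\equiv0$ and $K\equiv1$. So the orbit tends to the hyperbolic equilibrium, and the stable manifold theorem gives the asserted decay of $H-1$.

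\emph{Step 3:} We continue $H$ to $\xi>0$. As long as $H>1$ we have $H'''<0$. Hence $H$ reaches the value $1$ at a first point $\xi_1$, where
\begin{equation}\label{eq:xi1}
H'(\xi_1)<0,\qquad H''(\xi_1)<0,\qquad H'(\xi_1)H''(\xi_1)\geq\Phi(h_1)\geq\Phi(2).
\end{equation}
Afterwards $H''$ increases as long as $H<1$, so that $H'$ is bounded below on bounded intervals. Suppose that the solution ceases to exist at a finite $\xi_0$ during this stage. Then $\liminf_{\xi\to\xi_0}H=0$, and thus $H\leq C(\xi_0-\xi)$. This gives $H'''\geq c(\xi_0-\xi)^{-\beta}$ near $\xi_0$, and hence $H'\to+\infty$, which is impossible. Nor can $H$ stay in $(0,1)$ forever: the increasing function $H''$ would have to remain non-positive, and $H$ would reach zero. So $H$ returns to $1$ at a first point $\xi_2$. There $H'\geq0$ and $H'H''=\cE>0$, so both factors are positive.

\emph{Step 4:} We show that $I:=\int_{\xi_1}^{\xi_2}(H'')^2\geq\delta_0$, with $\delta_0>0$ independent of $h_1$. Assume $I\leq\frac18$. If $H'(\xi_1)\leq-1$, the Cauchy--Schwarz inequality gives $H'\leq-\frac12$ on $[\xi_1,\xi_1+2]\cap[\xi_1,\xi_2]$. Then $\xi_2>\xi_1+2$ and $H(\xi_1+2)\leq0$, a contradiction. Hence $|H'(\xi_1)|<1$, and $H''(\xi_1)\leq-\Phi(2)$ by \eqref{eq:xi1}. On $[\xi_1,\xi_1+\frac14]\cap[\xi_1,\xi_2]$ we now have $|H'|\leq2$, $H\geq\frac12$ and $H'''\leq2^\beta$. Thus $H''\leq-\frac12\Phi(2)$ on a subinterval of $[\xi_1,\xi_2]$ of length $\min\{\frac14,2^{-\beta-1}\Phi(2)\}$, and the claim follows.

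\emph{Step 5:} Choose $h_1$ with $\Phi(h_1)>\Phi_\infty-\delta_0$. Then $\cE>\Phi_\infty$ for $\xi\geq\xi_2$. Therefore $H'H''=\cE-\Phi(H)$ stays positive there, and so do $H'$ and $H''$. The solution is global, and $H''$ decreases to some $\kappa_-\geq0$. Since $H'$ increases,
\[ H'(\xi_2)\big(H''(\xi_2)-\kappa_-\big)\leq\int_{\xi_2}^\infty f(H)H'\dd\xi=\Phi_\infty<H'(\xi_2)H''(\xi_2). \]
Hence $\kappa_->0$.
\end{proof}

The receding wave has the speed $\ve^{-3}h^\beta$ and the limiting curvature $\ve^{-2}h\kappa_+$. Eliminating $\ve$ gives \eqref{eq:LL}.

\subsection{The linearized profile equation}

We consider families of smooth functions $v(\vt,\xi)$, indexed by all sufficiently small $\ve>0$. Here $\xi\in\R$, the parameter $\vt$ lies in a compact interval, and primes denote $\xi$-derivatives. We write $v\in\cS^m$ if, for all $i,j\geq0$ and $0<\gamma<\frac12$,
\[ |\partial_\vt^i\partial_\xi^jv|\leq Ce^{\gamma\xi}\quad(\xi\leq0),\qquad|\partial_\vt^i\partial_\xi^jv|\leq C\jx^{m-j}\quad(\xi\geq0). \]
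If only the second estimate is asserted, we say that $v$ has \emph{order} $m$. Let
\[ \cV:=\{v\in\cS^2:\ v'''\in\cS^{3-2\beta}\}. \]
By Lemma~\ref{lem:waves}, $H_\pm\asymp\jx^2$ for $\xi\geq0$. Differentiating \eqref{eq:ode} shows that $H_\pm$, $H_\pm'''$ and $f'(H_\pm)$ have the orders $2$, $2-2\beta$ and $-2\beta$.

\begin{lemma}\label{lem:G}
There are linear maps $\cG_\pm:\cS^{3-2\beta}\to\cV$ such that $v=\cG_\pm g$ solves $v'''\mp f'(H_\pm)v=g$.
\end{lemma}

\begin{proof}
The operator $\partial_\xi^3\mp1$ has a fundamental solution $\Gamma_\pm$ which is $O(e^{-|\xi|/2})$, together with its first two derivatives. Since $f'(1)=1$, the equation
\[ v=\Gamma_\pm*\Big(\mathbf 1_{(-\infty,-R)}\big[g\pm(f'(H_\pm)-1)v\big]\Big) \]
is solved by contraction in $L^\infty(-\infty,-R)$ for a fixed large $R$. The bracket is $O(e^{\gamma\xi})$ for every $\gamma<\frac12$, and hence so are $v$, $v'$ and $v''$. We continue $v$ to $\R$ as a solution of the linear differential equation. For $\xi\geq0$, Taylor's formula gives
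\[ \jx^{-2}|v(\xi)|\leq C+C\int_0^\xi\big(|g(\xi_1)|+\langle\xi_1\rangle^{-2\beta}|v(\xi_1)|\big)\dd\xi_1 . \]
As $3-2\beta<-1$, Gronwall's lemma yields $|v|\leq C\jx^2$. Consequently $|v'''|\leq C\jx^{3-2\beta}$, $|v''|\leq C$ and $|v'|\leq C\jx$. Higher $\xi$-derivatives are estimated by differentiating the equation. The construction is linear and does not depend on $\vt$ or $\ve$, so it commutes with $\partial_\vt$.
\end{proof}

\section{An approximate solution of the state equation}\label{sec:approx}

Let $y_0,y_1$ be profiles, and $m_0:=\min\{\min y_0,\min y_1\}$. Let $F_-$ and $F_+$ be the free trajectories, on a short time interval, which start from $y_0$ and $y_1$, respectively. In this section $x$ ranges over $\R$.

\subsection{The leading term}

The foot of the meniscus follows a smooth path $s:[0,\vt_*]\to\R$ with three phases:
\begin{itemize}
\item on $[0,\vt_1]$ it advances from $4$ to $-3$, with $\dot s=-y_0(s)^\beta$;
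\item on $[\vt_1,\vt_2]$ it turns around, with $s\leq-3$;
\item on $[\vt_2,\vt_*]$ it recedes from $-3$ to $4$, with $\dot s=y_1(s)^\beta$.
\end{itemize}
We use the variables
\[ \vt=\ve^{-3}t,\qquad\xi=\ve^{-1}\big(x-s(\vt)\big),\qquad0\leq t\leq T_\ve:=\ve^3\vt_* , \]
in which
\[ \ve^4\big[y_t+(y^\beta y_{xxx})_x\big]=\ve y_\vt-\dot sy'+(y^\beta y''')'=:\cR(y). \]
Let $\lambda_\pm(\vt)\geq0$ be smooth, with $\lambda_-+\lambda_+=1$, $\lambda_-=1$ on $[0,\vt_1]$, and $\lambda_+=1$ on $[\vt_2,\vt_*]$. With $h_-=y_0(s)$ and $h_+=y_1(s)$, we define
\[ h=\sum_\pm\lambda_\pm h_\pm,\qquad Y=\sum_\pm\lambda_\pm h_\pm H_\pm(\xi),\qquad F=\sum_\pm\lambda_\pm F_\pm(\ve^3\vt,s+\ve\xi), \]
and
\[ y^{(0)}:=Y+\chi(\xi)(F-h). \]
For $\xi\leq1$, the following bounds hold, and they also hold for all derivatives in $(\vt,\xi)$:
\begin{equation}\label{eq:left}
F=O(1),\qquad F'=O(\ve),\qquad F-h=O(\ve\jx),\qquad Y-h=O(e^{\gamma\xi}).
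\end{equation}
Let $y\in y^{(0)}+\ve\cV$. Then $y=Y(1+O(\ve^{1/2}))$ for $\xi\geq-\ve^{-1/2}$, and $y=F+O(\ve)$ for $\xi\leq-\ve^{-1/2}$. For small $\ve$ it follows that
\begin{equation}\label{eq:size}
y\geq c_\beta m_0-C\ve^{1/2},\qquad y\asymp1\ \text{ for }\xi\leq0,\qquad y\asymp\jx^2\ \text{ for }\xi\geq0 .
\end{equation}

\subsection{Correctors}

\begin{lemma}\label{lem:lin}
Let $y\in y^{(0)}+\ve\cV$, $v\in\cV$ and $k\geq1$. Then
\[ \cR(y+\ve^kv)-\cR(y)-\ve^k\big(Y^\beta v'''+(\beta Y^{\beta-1}Y'''-\dot s)v\big)'\in\ve^{k+1}\cS^2 . \]
\end{lemma}

\begin{proof}
With $z=y+\mu\ve^kv$, the expression equals
\[ \ve^{k+1}v_\vt+\ve^k\int_0^1\Big([z^\beta-Y^\beta]v'''+\beta[z^{\beta-1}z'''-Y^{\beta-1}Y''']v\Big)'\dd\mu . \]
For $\xi\geq1$, the difference $z-Y$ agrees with an element of $\ve\cV$. The two square brackets are therefore $\ve$ times functions of order $2\beta$ and $1$, and both products are $\ve$ times functions of order $3$. For $\xi\leq1$, the brackets and their derivatives are $O(\ve\jx)$ by \eqref{eq:left}. The factor $\jx$ is absorbed by the exponential decay of $v$.
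\end{proof}

\begin{lemma}\label{lem:approx}
There is a family $y_\ve\in y^{(0)}+\ve\cV$ such that $y_\ve=F$ for $x\leq s-1$, and
\[ |\cR(y_\ve)|\leq C(N)\ve^N\qquad\text{for }0\leq t\leq T_\ve,\ |x|\leq2,\text{ and every }N. \]
In particular, $y_\ve(0)=y_0$ and $y_\ve(T_\ve)=F_+(T_\ve)$ in $\Omega$.
\end{lemma}

\begin{proof}
\emph{Step 1:} Let $\zeta=\chi(-4-2x)$ with $x=s+\ve\xi$. It equals one for $x\geq-2$ and zero for $x\leq-\frac52$. Its derivatives are supported in $|\xi|\leq C/\ve$, so multiplication by $\zeta$ preserves each $\cS^m$. In the turning phase, $\xi\geq\frac1{2\ve}$ on $\supp\zeta$. During this phase, a function of order $1$ thus becomes $\ve$ times a function of order $2$ when it is multiplied by $\zeta$.

\emph{Step 2:} We show that $\zeta\cR(y^{(0)})\in\ve\cS^2$. In the turning phase, $y^{(0)}=Y$ on $\supp\zeta$, and $\cR(Y)-\ve Y_\vt$ has order $1$. So Step~1 applies. In the other two phases $\cR(F)=0$, and $\cR(Y)=\ve Y_\vt$ by \eqref{eq:ode} and the choice of $\dot s$. Together with \eqref{eq:left}, this gives the estimates for $\xi\geq0$. For $\xi\leq0$ we have $y^{(0)}=F+Y-h$, and hence
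\[ \cR(y^{(0)})=\ve(Y-h)_\vt+\Big(\big[(y^{(0)})^\beta-F^\beta\big]F'''+\big[(y^{(0)})^\beta-Y^\beta\big]Y'''\Big)' . \]
By \eqref{eq:left}, this function and its derivatives are $O(\ve\jx e^{\gamma\xi})$ for every $\gamma<\frac12$.

\emph{Step 3:} Let $k\geq1$. Suppose that $y^{(k-1)}\in y^{(0)}+\ve\cV$, and that $\cR(y^{(k-1)})$ agrees on $\{x\geq-2\}$ with an element of $\ve^k\cS^2$. Integrating from $\xi=-\infty$, we write this element as $\ve^kg'$ with $g\in\cS^3$. Define
\[ v=-\sum_\pm\lambda_\pm\cG_\pm(Y^{-\beta}g)\in\cV,\qquad y^{(k)}=y^{(k-1)}+\ve^kv . \]
By Lemma~\ref{lem:lin}, $\cR(y^{(k)})$ agrees on $\{x\geq-2\}$ with an element of $\ve^k\zeta e'+\ve^{k+1}\cS^2$, where
\[ e=g+Y^\beta v'''+(\beta Y^{\beta-1}Y'''-\dot s)v . \]
Since $Y^\beta f'(H_\pm)$ has order $0$, Lemma~\ref{lem:G} gives $g+Y^\beta v'''\in\cS^2$, and thus $e\in\cS^2$. Outside the turning phase we have $\beta Y^{\beta-1}Y'''-\dot s=\mp Y^\beta f'(H_\pm)$, so that $e=0$. By Step~1, $\zeta e'\in\ve\cS^2$. Hence the hypothesis holds with $k+1$ in place of $k$.

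\emph{Step 4:} The class $\cV$ is defined by countably many seminorms, and $y^{(k)}-y^{(1)}\in\ve^2\cV$. Choose $\ve_k\searrow0$ such that two things hold for $\ve\leq\ve_k$: the first $k$ seminorms of $\ve^{-1}(y^{(k)}-y^{(1)})$ are at most one, and $|\cR(y^{(k)})|\leq\ve^{k-2}$ for $|x|\leq2$. Put $\hat y=y^{(k)}$ for $\ve_{k+1}<\ve\leq\ve_k$. Then $\hat y\in y^{(0)}+\ve\cV$, and its residual is $O(\ve^N)$ for $|x|\leq2$ and all $N$. Finally, let
\[ y_\ve=\hat y-\chi(2+2\ve\xi)(\hat y-F). \]
It equals $F$ for $\ve\xi\leq-1$. The modification is supported in $\xi\leq-\frac1{2\ve}$, where $\hat y-F$ decays exponentially. So it belongs to $\ve^N\cV$ for every $N$, and the other properties are preserved.
\end{proof}

\section{The linearized state equation}\label{sec:linear}

Let $\bar y$ be a smooth positive function on $[0,T]\times[-1,2]$. Then $\bar y+w_x$ solves the uncontrolled equation in $\Omega_T$ if
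\begin{equation}\label{eq:w}
\cL w+\cN(w)=-\int_0^x\big[\bar y_t+(\bar y^\beta\bar y_{xxx})_x\big]\dd x_1 ,
\end{equation}
where
\begin{align*}
\cL w&=w_t+\bar y^\beta w_{xxxx}+\beta\bar y^{\beta-1}\bar y_{xxx}w_x,\\
\cN(w)&=\big[(\bar y+w_x)^\beta-\bar y^\beta\big]w_{xxxx}+\big[(\bar y+w_x)^\beta-\bar y^\beta-\beta\bar y^{\beta-1}w_x\big]\bar y_{xxx}.
\end{align*}
No boundary conditions are imposed on $w$, since we may cut off inside $\omega$. This is where the control enters.

A \emph{test function} is a smooth $\psi$ with compact support in $[0,T)\times(-1,2)$. Let $\rho=\bar y^{-\beta}$ and
\[ \cP\psi=-(\rho\psi)_t+\psi_{xxxx}-\big(\beta\bar y^{-1}\bar y_{xxx}\psi\big)_x . \]
The weak form of $\cL w=g$, $w(0)=0$ is
\begin{equation}\label{eq:weak}
\iint w\,\cP\psi\dd x\dd t=\iint\rho g\psi\dd x\dd t\qquad\text{for all test functions }\psi .
\end{equation}

We quote two facts from linear parabolic theory \cite{Ei,So}. Let $Z_\ell=(-\ell,0)\times(-\ell,\ell)$, and let $L=\partial_t+a\partial_x^4+\sum_{j\leq3}a_j\partial_x^j$ have smooth coefficients, with $a>0$ on $\overline{Z_2}$. If $w$ and $Lw$ lie in $L^2(Z_2)$, then
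\begin{equation}\label{eq:interior}
\|w_t\|_{L^2(Z_1)}+\sum_{j\leq4}\|\partial_x^jw\|_{L^2(Z_1)}\leq C\big(\|w\|_{L^2(Z_2)}+\|Lw\|_{L^2(Z_2)}\big).
\end{equation}
Here $C$ depends on $\min a$ and on bounds for finitely many derivatives of the coefficients. Solutions with vanishing initial value are covered by extending them by zero. Second, we use interior Schauder regularity: a solution in $X$ locally gains four parabolic derivatives over H\"older continuous coefficients and data, and this holds up to $t=0$ where the initial value is smooth. For $w\in X$ the derivative $w_x$ is H\"older continuous. By iteration, a solution $w\in X$ of \eqref{eq:w} with $\bar y+w_x>0$ and $w(0)\in\Con^\infty(\Omega)$ is smooth on $[0,T]\times\Omega$.

\subsection{A Carleman estimate}

Estimates of this kind are known for fourth order operators; see, e.g., \cite{CM}. We need a version with a power weight which admits singular terms of lower order.

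\begin{lemma}\label{lem:carleman}
For $M,r_*>0$ there are $\tau_*\geq1$ and $C$ with the following property. Let $\tau$ be a smooth function on an open interval $I$, with $\tau\geq\tau_*$ and $|\tau_t|\leq\tau^2$. Let $\phi\in\Con_c^\infty(I\times(0,r_*))$, and let $|c_j|\leq Mr^{j-4}$ on $\supp\phi$. Then
\[ \iint\tau^7r^{-2\tau-8}\phi^2\dd r\dd t\leq C\iint r^{-2\tau}\Big|-\phi_t+\partial_r^4\phi+\sum_{j\leq3}c_j\partial_r^j\phi\Big|^2\dd r\dd t . \]
\end{lemma}

\begin{proof}
\emph{Step 1:} Write $\partial=\partial_r$, $v=r^{-\tau}\phi$, $p=\tau/r$, and
\[ Q=\sum_{j\leq3}\iint\tau^{7-2j}r^{2j-8}|\partial^jv|^2\dd r\dd t . \]
Conjugation with the weight turns $\partial$ into $\partial+p$, and $\partial_t$ into $\partial_t+\tau_t\log r$. Consider the symmetric and the antisymmetric operator
\[ S=\partial^4+6\,\partial p^2\partial+p^4,\qquad A=2(p\partial^3+\partial^3p)+2(p^3\partial+\partial p^3). \]
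The difference $(\partial+p)^4-S-A$ is a linear combination of terms $\tau^kr^{j-4}\partial^j$ with $k+j\leq3$. Also, $|\tau_t\log r|\leq C\tau^2r^{-4}$. So the integral on the right-hand side of the assertion equals $\|Sv+Av-v_t+Bv\|^2$, with a remainder which satisfies $\|Bv\|^2\leq CQ/\tau_*$. Moreover,
\[ \|Sv+Av-v_t\|^2\geq2(Sv,Av-v_t)=([S,A]v,v)+(S_tv,v). \]
Since $|p_t|\leq\tau^2/r$ and $r\leq r_*$, we have $|(S_tv,v)|\leq CQ/\tau_*$.

\emph{Step 2:} The commutator $[S,A]$ is a linear combination of terms $\tau^kr^{j-8}\partial^j$ with $k\geq1$ and $k+j\leq7$. Those with $k+j=7$ are obtained from the principal symbols $\mathsf s=\mu^4+6p^2\mu^2+p^4$ and $\mathsf a=4p\mu^3+4p^3\mu$, in which $\mu$ stands for $\partial$:
\[ \mathsf s_\mu\mathsf a_r-\mathsf a_\mu\mathsf s_r=16p_r(\mu^2-p^2)^3=16\tau r^{-2}(p^2-\mu^2)^3 . \]
We integrate by parts until each factor carries at most three derivatives. The principal terms give
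\[ 16\sum_{j\leq3}\binom3j\iint\tau^{7-2j}r^{2j-8}|\partial^jv|^2\dd r\dd t\geq16Q . \]
All other terms have the form $\iint\tau^kr^{i+l-8}\partial^iv\,\partial^lv$ with $i,l\leq3$ and $k+i+l\leq6$, and are bounded by $CQ/\tau_*$. For large $\tau_*$ we conclude that $Q\leq C\|Sv+Av-v_t+Bv\|^2$.
\end{proof}

\subsection{Solvability along the moving meniscus}

We now take $\bar y=y_\ve$ and $T=T_\ve$.

\begin{lemma}\label{lem:obs}
There is an $N$ such that $\|\psi\|\leq\ve^{-N}\|\cP\psi\|$ for all small $\ve$ and all test functions $\psi$.
\end{lemma}

\begin{proof}
We use the variables $\xi$ and $\sigma=\ve^{-4}t\in[0,\vt_*/\ve]$. This multiplies both norms by the same factor. We extend $\psi$ by zero to all $\xi$, and note that $|\xi|\leq C/\ve$ on its support. Let
\[ q:=\ve^4\cP\psi=-(\rho\psi)_\sigma+\psi''''-(b\psi)',\qquad b:=\beta y_\ve^{-1}y_\ve'''-\dot s\rho . \]
For $\xi\geq0$ we have $\rho\asymp\jx^{-2\beta}$. Since $y_\ve\in y^{(0)}+\ve\cV$, the coefficient $b$ is a function of order $-2\beta$ plus $\ve$ times a function of order $1-2\beta$. For $\xi\leq0$ we have $\rho\asymp1$, and $|b'|\leq C(\ve+e^{\xi/4})$ by \eqref{eq:left}. As $\partial_\sigma=\ve\partial_\vt$, we obtain for $x\leq2$
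\begin{equation}\label{eq:coeff}
|\rho_\sigma|\leq C\ve\rho,\qquad|b|+|b'|\leq C\rho,\qquad|b'|\leq C\ve\rho+C\jx^{-5}.
\end{equation}

\emph{Step 1:} We multiply $q$ by $\psi$ and integrate in $\xi$,
\[ -\frac12\frac{\mathrm d}{\mathrm d\sigma}\int\rho\psi^2+\int(\psi'')^2=\frac12\int(\rho_\sigma+b')\psi^2+\int q\psi . \]
The contribution $C\ve\int\rho\psi^2$ from \eqref{eq:coeff} is removed by an integrating factor $e^{C\ve\sigma}$, which is bounded on our time interval. Since $\psi$ vanishes at the final time, we get
\[ \Lambda:=\iint(\psi'')^2+\iint_{|\xi|\leq1}\psi^2\leq C\iint\jx^{-5}\psi^2+C\|q\|\|\psi\| . \]
Taylor's formula gives
\begin{equation}\label{eq:taylor}
\int\psi(\sigma,\xi)^2\dd\sigma\leq C\jx^3\Lambda\qquad\text{for every }\xi .
\end{equation}
The region $|\xi|>R$ therefore contributes at most $C\Lambda/R$ to the right-hand side above. For a fixed large $R$ we arrive at
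\begin{equation}\label{eq:energy}
\Lambda\leq C\iint_{|\xi|\leq R}\psi^2+C\|q\|\|\psi\| .
\end{equation}

\emph{Step 2:} We introduce the coordinate
\[ r(\sigma,\xi)=\int_\xi^\infty\rho(\sigma,\xi_1)^{1/4}\dd\xi_1 . \]
The integral converges because $\beta>2$. In this sense the whole thick region lies within a bounded distance of the foot. By \eqref{eq:size} we have $r\asymp\jx\rho^{1/4}$ on $\R$, that is, $r\asymp\jx$ for $\xi\leq0$ and $r\asymp\jx^{1-\beta/2}$ for $\xi\geq0$. Hence there are $r_1$ and $R'>R$, independent of $\ve$, such that
\[ r\leq r_1\ \text{ for }\xi\geq-R,\qquad r\geq2r_1\ \text{ for }\xi\leq-R' . \]
Let $\phi=\chi(-R'-\xi)\psi$. On its support $\xi\geq-R'-1$, and $c\ve^{\beta/2-1}\leq r\leq C$. Near $\sigma=0$ the meniscus is outside $[-1,2]$, and $\psi$ is supported in $\xi\leq-1/\ve$. Thus $\phi$ vanishes near both ends of the time interval.

On $\supp\phi$ we have $|\partial_\xi^kr|\leq C\rho^{1/4}\jx^{1-k}$ for $1\leq k\leq4$. By the chain rule, $\rho^{-1}\partial_\xi^4$ equals $\partial_r^4$ plus terms in $\partial_r^j$, $1\leq j\leq3$, whose coefficients are bounded by
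\[ C\rho^{j/4-1}\jx^{j-4}\leq Cr^{j-4}. \]
The derivative $\partial_\sigma$ becomes $\partial_\sigma+r_\sigma\partial_r$, with $|r_\sigma|\leq C\ve r$. The remaining coefficients of $\rho^{-1}\ve^4\cP$ are bounded, by \eqref{eq:coeff}. So in the variables $(\sigma,r)$ this operator has the form required in Lemma~\ref{lem:carleman}, with $M$ and $r_*$ independent of $\ve$.

\emph{Step 3:} We apply Lemma~\ref{lem:carleman} to $\phi$ with a constant $\tau$, and multiply by $r_1^{2\tau}$. The terms with derivatives of the cut-off are supported in the strip $\Sigma=\{-R'-1\leq\xi\leq-R'\}$, where $(r_1/r)^{2\tau}\leq4^{-\tau}$. On all of $\supp\phi$, the quantities $r^{-1}$ and $\rho^{-1}$ are bounded by powers of $1/\ve$. Therefore
\[ \iint_{|\xi|\leq R}\psi^2\leq C4^{-\tau}\sum_{j\leq3}\iint_\Sigma|\partial_\xi^j\psi|^2+C(\tau)\ve^{-N(\tau)}\|q\|^2 , \]
where the first constant does not depend on $\tau$. Near $\Sigma$, the operator $\ve^4\cP$ is uniformly backward parabolic, and its coefficients are uniformly smooth. We cover $\Sigma$ by unit cylinders with bounded overlap. By \eqref{eq:interior} and \eqref{eq:taylor}, the sum over $j$ is at most $C(\Lambda+\|q\|^2)$.

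\emph{Step 4:} We insert this into \eqref{eq:energy}, and fix $\tau$ so large that the term $C4^{-\tau}\Lambda$ is absorbed. Then $\Lambda\leq C\ve^{-N}\|q\|^2+C\|q\|\|\psi\|$. By \eqref{eq:taylor} we have $\|\psi\|^2\leq C\ve^{-4}\Lambda$, and the assertion follows with a larger $N$.
\end{proof}

\begin{lemma}\label{lem:K}
There is an $N$ such that for all small $\ve$ there exists a linear map $\cK:L^2(\Omega_{T_\ve})\to X_0$ with $\cL\cK g=g$ in $\Omega_{T_\ve}$ and $\|\cK g\|_X\leq\ve^{-N}\|g\|$.
\end{lemma}

\begin{proof}
Extend $g$ by zero to $-1<x<2$. By Lemma~\ref{lem:obs}, the functional $\cP\psi\mapsto\iint\rho g\psi$ is well-defined, with norm at most $C\ve^{-N}\|g\|$. Its Riesz representative $w$ in the closure of the range of $\cP$ depends linearly on $g$, and satisfies \eqref{eq:weak}.

In the variables of the preceding proof, $\ve^4\cL=\partial_\sigma+\rho^{-1}\partial_\xi^4+\rho^{-1}b\,\partial_\xi$. For $x\leq2$, all derivatives of $\rho^{-1}$ are $O(\rho^{-1})$, and $\rho^{-1}b$ is bounded with all its derivatives. At a point $(\sigma_0,\xi_0)$ with $0\leq x\leq1$, we take $\rho(\sigma_0,\xi_0)\in[c\ve^{2\beta},C]$ as the unit of time. Then \eqref{eq:interior} applies with a uniform constant. The number of such cylinders needed to cover $\Omega_{T_\ve}$, and all scaling factors, are bounded by powers of $1/\ve$. Hence the restriction $\cK g$ of $w$ to $\Omega_{T_\ve}$ has the asserted properties.
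\end{proof}

\section{Controllability under state constraints}\label{sec:control}

Fix $\eta\in\Con_c^\infty(\Omega)$ with $0\leq\eta\leq1$ and $\eta=1$ near $\Omega\setminus\omega$. We use the embedding $X\subset\Con(H^2)$, whose constant on $X_0$ is independent of $T\leq1$. If $|w_x|,|\hat w_x|\leq\frac12\min\bar y$, then at almost every time
\begin{equation}\label{eq:lip}
\begin{aligned}
\|\cN(w)-\cN(\hat w)\|_{L^2}\leq C(\bar y)\Big[&(\|w\|_{H^2}+\|\hat w\|_{H^2})\|w-\hat w\|_{H^4}\\
&+(\|w\|_{H^4}+\|\hat w\|_{H^4})\|w-\hat w\|_{H^2}\Big].
\end{aligned}
\end{equation}
For $\bar y=y_\ve$, the constant $C(\bar y)$ is bounded by a power of $1/\ve$.

\begin{thm}\label{thm:fast}
Let $\beta>2$, and assume {\rm(P)} or {\rm(N)}. Let $y_0,y_1$ be profiles, and $0<C_0<c_\beta\min\{\min y_0,\min y_1\}$. There are $C,T_0>0$ such that for every $0<T\leq T_0$ there exists a smooth admissible pair with $y(0)=y_0$ and
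\[ \|y(T)-y_1\|_{H^1}\leq CT,\qquad C_0\leq y\leq CT^{-2/3}\quad\text{in }\Omega_T . \]
The final state $y(T)$ is a profile.
\end{thm}

\begin{proof}
\emph{Step 1:} Choose $\ve$ with $T_\ve=T$, and let $g$ be the right-hand side of \eqref{eq:w} for $\bar y=y_\ve$. By Lemma~\ref{lem:approx}, $\|g\|$ is smaller than any power of $\ve$ as $\ve\to0$. Let $N$ be such that $\ve^{-N}$ bounds both $C(y_\ve)$ and the norm of $\cK$. By \eqref{eq:lip}, for small $\ve$ the map $w\mapsto\cK(g-\cN(w))$ is a contraction of the ball of radius $\ve^{2N+3}$ in $X_0$. Its fixed point $w$ solves \eqref{eq:w}. Hence $z=y_\ve+w_x$ is a smooth solution of the uncontrolled equation on $[0,T]\times\Omega$, with $z(0)=y_0$ and $\|z-y_\ve\|_{\Con(H^1)}\leq C\ve^3$.

\emph{Step 2:} By \eqref{eq:size} we have $C_0\leq z\leq C\ve^{-2}$ for small $\ve$. Since $y_\ve(T)=F_+(T)$, we also have $\|z(T)-y_1\|_{H^1}\leq CT$. Define
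\[ y=\eta z+(1-\eta)\Big[\Big(1-\frac tT\Big)y_0+\frac tTy_1\Big],\qquad u=y_t+(y^\beta y_{xxx})_x . \]
Then $u$ vanishes outside $\omega$, the boundary conditions hold, and $y$ obeys the asserted bounds.
\end{proof}

The remaining error is removed by a local result.

\begin{lemma}\label{lem:local}
Let $\bar y$ be a free trajectory on $[0,T]$. There are $\delta,C>0$ such that for every profile $y_0$ with $\|y_0-\bar y(0)\|_{H^1}\leq\delta$ there exists an admissible pair with
\[ y(0)=y_0,\qquad y(T)=\bar y(T),\qquad\|y-\bar y\|_{L^\infty(\Omega_T)}\leq C\|y_0-\bar y(0)\|_{H^1}. \]
The constants depend only on $\beta$, $T$, a positive lower bound for $\bar y$, and bounds for finitely many derivatives of $\bar y$.
\end{lemma}

\begin{proof}
\emph{Step 1:} Let $r=r_0+\int_x^2\rho^{1/4}\dd x_1$, with $r_0\geq2$ so large that $r\leq r_0^{4/3}$ for $-1\leq x\leq2$. In the variables $(t,r)$, the operator $\rho^{-1}\cP$ has the form required in Lemma~\ref{lem:carleman}. For large $\tau_0$ we may use the function
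\[ \tau(t)=\frac{\tau_0}t+\frac{\tau_0}{T-t}. \]
Since $r^{-\tau}\leq2^{-\tau_0/t}$, a cut-off near $t=0$ can be removed in the limit, so the Carleman estimate holds for all test functions. Let $\nu(t)=r_0^{2\tau_0/(3(T-t))}$. Then $r^{-\tau}\leq\nu^{-3/2}$ on $(0,T)$, and $r^{-\tau}\geq c\nu^{-2}$ on $(\frac T2,T)$. This bounds $\nu^{-2}\psi$ on $(\frac T2,T)$. The inequality
\[ -\frac12\frac{\mathrm d}{\mathrm dt}\int\rho\psi^2\leq C\int\psi^2+\int|\psi\,\cP\psi| \]
transfers the bound from $(\frac T2,\frac{3T}4)$ to $(0,\frac T2)$. Thus $\|\nu^{-2}\psi\|\leq C\|\nu^{-3/2}\cP\psi\|$.

\emph{Step 2:} Let $\nu^2g\in L^2(\Omega_T)$. As in the proof of Lemma~\ref{lem:K}, we find a solution $w$ of \eqref{eq:weak} which is linear in $g$ and satisfies $\|\nu^{3/2}w\|\leq C\|\nu^2g\|$. We have $\cL(\nu w)=\nu g+\nu_tw$ and $\nu_t\leq C\nu^{3/2}$. By \eqref{eq:interior}, the restriction $\cK g$ of $w$ to $\Omega_T$ lies in $X_0$, and $\|\nu\cK g\|_X\leq C\|\nu^2g\|$.

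\emph{Step 3:} Choose $W\in X$ with $W(0,x)=\int_0^x(y_0-\bar y(0))$, $W=0$ for $t\geq\frac T2$, and $\|W\|_X\leq C\|y_0-\bar y(0)\|_{H^1}$. By \eqref{eq:lip},
\[ \|\nu^2(\cN(w)-\cN(\hat w))\|\leq C\big(\|\nu w\|_X+\|\nu\hat w\|_X\big)\|\nu(w-\hat w)\|_X . \]
For small $\delta$, the map $w\mapsto W-\cK(\cL W+\cN(w))$ is therefore a contraction of a ball $\{\|\nu w\|_X\leq C\|W\|_X\}$. Its fixed point solves \eqref{eq:w}, whose right-hand side is now zero, and is smooth on $[0,T]\times\Omega$. It vanishes at $t=T$, since $\nu(t)\to\infty$. We take $y=\bar y+\eta w_x$, and define $u$ by \eqref{eq:state}.
\end{proof}

We can now answer Problem~\ref{prob:main}.

\begin{thm}\label{thm:main}
Let $\beta>2$, and assume {\rm(P)} or {\rm(N)}. Let $T>0$ and $\delta>0$, and let $y_0$ be a profile.
\begin{enumerate}
\item Let $\bar y$ be a free trajectory on $[0,T]$, and $0<C_0<c_\beta\min\{\min y_0,\min\bar y\}$. Then there is an admissible pair with
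\[ y(0)=y_0,\qquad y(T)=\bar y(T),\qquad y\geq C_0\ \text{ in }\Omega_T . \]
For given $1\leq p<\frac32$, we can achieve in addition that $\|y-\bar y\|_{L^p(\Omega_T)}\leq\delta$.
\item Let $y_1$ be a profile, and $0<C_0<c_\beta\min\{\min y_0,\min y_1\}$. Then there is an admissible pair with
\[ y(0)=y_0,\qquad\|y(T)-y_1\|_{H^1}\leq\delta,\qquad y\geq C_0\ \text{ in }\Omega_T . \]
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $t_1<\frac T2$ be small. On $[0,t_1]$ we apply Theorem~\ref{thm:fast} with the target $\bar y(0)$, and obtain $\|y(t_1)-\bar y(t_1)\|_{H^1}\leq Ct_1$. On $[t_1,t_1+\frac T2]$ we apply Lemma~\ref{lem:local}, whose constants can be chosen independently of $t_1$. During this stage $|y-\bar y|\leq Ct_1$, so the constraint holds for small $t_1$. Afterwards we follow $\bar y$. The concatenated pair is admissible, and
\[ \|y-\bar y\|_{L^p(\Omega_T)}^p\leq Ct_1^{1-2p/3}+Ct_1^p\to0\qquad\text{for }t_1\to0 . \]

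(2) The constant $m_0=\min\{\min y_0,\min y_1\}$ is a free trajectory. By (1) we can reach it at the time $T-t_1$. On $[T-t_1,T]$ we apply Theorem~\ref{thm:fast}, with $t_1$ sufficiently small.
\end{proof}

\section{Lower bounds and the tracking problem}\label{sec:lower}

Let $V(t)=\int_\Omega y(t,x)\dd x$ denote the volume. The entropy $\int y^{3/2-\beta}$ is known to decrease along free trajectories \cite{BBDK,BBD}, and localized entropy estimates go back to \cite{Be}. For this particular entropy the production is homogeneous of degree $\frac32$, which matches the exponent in \eqref{eq:LL}.

\begin{lemma}\label{lem:entropy}
Let $\zeta\in\Con_c^\infty(\Omega\setminus\overline\omega)$ with $0\leq\zeta\leq1$. Every admissible pair satisfies
\[ \int_\Omega\zeta^5y(t)^{3/2-\beta}\dd x\leq\int_\Omega\zeta^5y(0)^{3/2-\beta}\dd x+C(\beta,\zeta)\int_0^tV(t_1)^{3/2}\dd t_1\qquad(0\leq t\leq T). \]
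\end{lemma}

\begin{proof}
\emph{Step 1:} Let $\varphi=\zeta^5$, $z=\sqrt y$, and $G(y)=y^{3/2-\beta}/\big((\beta-\frac32)(\beta-\frac12)\big)$. Since $u=0$ on $\supp\varphi$,
\[ \frac{\mathrm d}{\mathrm dt}\int\varphi\,G(y)=\int\varphi\,y^{-1/2}y_xy_{xxx}-\frac1{\beta-\frac12}\int\varphi_xy^{1/2}y_{xxx}=:I_1-\frac{I_2}{\beta-\frac12}. \]
We insert $y_{xxx}=2zz_{xxx}+6z_xz_{xx}$ and integrate by parts,
\begin{align*}
I_1&=-4\int\varphi zz_{xx}^2-\frac83\int\varphi_xz_x^3-4\int\varphi_xzz_xz_{xx},\\
I_2&=2\int\varphi_xzz_xz_{xx}-2\int\varphi_{xx}z^2z_{xx}.
\end{align*}

\emph{Step 2:} Let $D=\int\zeta^5zz_{xx}^2$, $E_1=\int\zeta^4|z_x|^3$ and $E_0=\int\zeta z^3$. H\"older's inequality gives
\begin{gather*}
\int\zeta^3zz_x^2\leq E_1^{2/3}E_0^{1/3},\qquad\int\zeta^3z^2|z_{xx}|\leq D^{1/2}E_0^{1/2},\\
\int\zeta^4z|z_xz_{xx}|\leq D^{1/2}E_1^{1/3}E_0^{1/6}.
\end{gather*}
Hence
\[ E_1=-\int z\,(\zeta^4|z_x|z_x)_x\leq2D^{1/2}E_1^{1/3}E_0^{1/6}+CE_1^{2/3}E_0^{1/3}, \]
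so that $E_1\leq C(D^{3/4}E_0^{1/4}+E_0)$. Since $|\varphi_x|\leq C\zeta^4$ and $|\varphi_{xx}|\leq C\zeta^3$, Young's inequality yields
\[ \frac{\mathrm d}{\mathrm dt}\int\varphi\,G(y)+3D\leq CE_0 . \]

\emph{Step 3:} We have $E_0\leq V\max(\zeta z)$, and
\[ \max(\zeta z)^2\leq\int|(\zeta^2z^2)_x|\leq CV+2V^{1/2}E_1^{1/3}. \]
Thus $E_0\leq CV^{3/2}+CV^{5/4}(D+E_0)^{1/6}$. This gives $E_0\leq\delta D+C(\delta)V^{3/2}$ for every $\delta>0$, and the lemma follows.
\end{proof}

\begin{thm}\label{thm:cost}
Let $\beta>2$, and assume {\rm(P)} or {\rm(N)}. Let $y_0,y_1$ be profiles with $y_1(x_0)<y_0(x_0)$ for some $x_0\in\Omega\setminus\overline\omega$. There are $c,\delta>0$ such that for every $T>0$, every admissible pair with $y(0)=y_0$ and $\|y(T)-y_1\|_{L^\infty}\leq\delta$ satisfies
\[ \max_{0\leq t\leq T}V(t)\geq cT^{-2/3}. \]
In particular, if $\int_\Omega u\dd x=0$ for almost all $t$, then $T\geq(c/V(0))^{3/2}$.
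\end{thm}

\begin{proof}
Choose $\delta>0$ and $\zeta\not\equiv0$ as in Lemma~\ref{lem:entropy}, with $y_1+2\delta\leq y_0$ on $\supp\zeta$. Then
\[ CT\max V^{3/2}\geq\int_{\supp\zeta}\zeta^5\big[(y_0-\delta)^{3/2-\beta}-y_0^{3/2-\beta}\big]\dd x>0 . \]
If $u$ has mean zero, then $V$ is constant.
\end{proof}

So the exponent $\frac23$ in Theorem~\ref{thm:fast} cannot be lowered for such targets. The last assertion applies to controls $u=U_x$ with $U\in L^2(H_0^1)$, as in \cite{KP}, once they are localized in $\omega$. The constant $c$ involves the data only near $x_0$, and the dependence of the waiting time on the volume is of the right order. To see this, take $y$ from Theorem~\ref{thm:fast}, $M=CT^{-2/3}$, and $0\leq\varphi\in\Con_c^\infty(\omega)$ with $\int\varphi=1$. The state $y+(M-V(t))\varphi$ is admissible, has the constant volume $M$, and agrees with $y$ outside $\omega$.

We finally turn to targets which depend on time.

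\begin{thm}\label{thm:track}
Let $\beta>2$, assume {\rm(P)} or {\rm(N)}, and let $\Omega\setminus\overline\omega\neq\varnothing$. Let $T>0$ and $1\leq p<\infty$, and let $y_0$ be a profile. The admissible states with $y(0)=y_0$ are dense in $\{\tilde y\in L^p(\Omega_T):\tilde y\geq0\}$ if and only if $p<\frac32$.
\end{thm}

\begin{proof}
\emph{Step 1:} Let $p<\frac32$. It suffices to approximate a target $\tilde y$ which is piecewise constant in time, with finitely many profiles as its values. We refine the partition until, on each subinterval, the free trajectory starting from the value of $\tilde y$ exists and stays uniformly close to this value. We then apply Theorem~\ref{thm:main}(1) on one subinterval after the other. This is possible because each final state is a profile.

\emph{Step 2:} Let $p\geq\frac32$, and suppose that admissible states $y_n$ with $y_n(0)=y_0$ converge in $L^p(\Omega_T)$ to a constant $\mu\in(0,1)$. Then their volumes satisfy $\int_0^TV_n^{3/2}\dd t\to T\mu^{3/2}\leq T$. Fix $\zeta\not\equiv0$ in Lemma~\ref{lem:entropy}. Along a subsequence which converges almost everywhere, Fatou's lemma gives
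\[ \mu^{3/2-\beta}\int_\Omega\zeta^5\dd x\leq\int_\Omega\zeta^5y_0^{3/2-\beta}\dd x+CT . \]
This is false for small $\mu$.
\end{proof}

In particular, the quadratic tracking term of \cite{KP} lies above the threshold. For a sufficiently thin constant target and controls confined to $\omega$, it is bounded away from zero, however cheap the control and however small $C_0$.

\end{document}
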